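\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\m}{\mathfrak m}
\newcommand{\cc}{\mathfrak c}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[On Universal Dissipative Estimators in Dimension Two or More]{On the Impossibility of an $\mathbb L^1$-Lipschitz Universal Dissipative Estimator of the Drift Function in Dimension Two or More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In dimension one, an $\LL^1$-contraction turns any estimator of a strictly decreasing drift into a decreasing one, at an arbitrarily small additive cost in risk. This is the mechanism behind N. Marie's universal estimator. We show that it has no counterpart for dissipative vector fields on a convex body of $\R^d$, $d\ge 2$. First, no sequence of corrections with dissipative values and a common $\LL^1$-Lipschitz constant, however large, converges to the identity at every strongly dissipative $C^1$ field with bounded derivative. Second, without any continuity requirement, the best worst-case factor by which a correction multiplies the $\LL^p$-error is $2$ for $p=1$, and Franchetti's constant for $1<p<\infty$. Third, for $N$ independent copies of a diffusion with unit diffusion matrix, we construct fixed models in which imposing the model's dissipativity inequality on the estimator multiplies the minimax risk, as $N\to\infty$, by a factor arbitrarily close to that constant.
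\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec_intro}
Let $X$ be the solution of
\begin{equation}\label{model}
X_t=x_0+\int_0^t a(X_s)ds+W_t,\quad t\in\R_+,
\end{equation}
where $x_0\in\R^d$, $W$ is a $d$-dimensional Brownian motion, and the drift satisfies the following condition for a given $\m>0$.

\begin{assumption}\label{ass}
The field $a$ belongs to $C^1(\R^d;\R^d)$, its Jacobian matrix $\nabla a$ is bounded, and
\begin{equation}\label{dissip}
\langle a(x)-a(y),x-y\rangle\le-\m|x-y|^2,\quad\forall x,y\in\R^d.
\end{equation}
\end{assumption}
\noindent
Inequality (\ref{dissip}) is the usual dissipativity condition, under which $X$ is ergodic. For $d=1$ it reads $a'\le-\m$, which is the drift condition in Marie \cite{M26}. That paper shows how to make an arbitrary estimator of $a$ decreasing while keeping its $\LL^1$-risk. Our aim is to find out how much of this survives for $d\ge2$.
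\\
\\
{\bf Observation scheme:} As in \cite{M26} and in Marie and Rosier \cite{MR23}, the data are $N$ independent copies $X^1,\dots,X^N$ of $X$ on a fixed interval $[0,T]$. They are used in Section \ref{sec_drift} only. The results of Section \ref{sec_universal} involve no sampling model.
\\
\\
{\bf Estimators:} A \emph{correction} is a map $\Phi$ sending a preliminary estimator $\widehat b$ of a function $b$ to a function with the required shape. We then call $\Phi(\widehat b)$ a \emph{universal} estimator. The correction $\Phi_{\ell,h}$ of \cite{M26} consists of two smoothed inversions, with bandwidths $h$ and $\ell$. It maps functions on an interval $I_{2\varepsilon}$ to decreasing functions on a smaller interval $I_0$, and it uses two values of $b$ outside $I_0$. The computations in the proof of \cite[Theorem 2.2]{M26} give two properties:
\begin{align}
&\int_{I_0}|\Phi_{\ell,h}(g)-\Phi_{\ell,h}(g')|\le\int_{I_{2\varepsilon}}|g-g'|
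&&\text{for all integrable $g,g'$},\label{stab}\\
&\int_{I_0}|\Phi_{\ell,h}(b)-b|=O(\ell+h)
&&\text{if $b\in C^1$ and $b'\le-\m$}.\label{approx}
\end{align}
Hence the risk of $\Phi_{\ell,h}(\widehat b)$ is at most that of $\widehat b$, with coefficient one, plus $O(\ell+h)$.

For $d\ge2$, we prove three results about the $\LL^p$-loss on a convex body.
\begin{itemize}
\item Stability (\ref{stab}) and approximation (\ref{approx}) are incompatible over the class defined by Assumption \ref{ass}. This holds with any constant in (\ref{stab}), and with mere convergence in (\ref{approx}) (Theorem \ref{thm_unstable}).
\item If stability is given up, the best coefficient valid over that class is $2$ for $p=1$ and Franchetti's constant $\cc_p$ for $1<p<\infty$ (Proposition \ref{prop_upper} and Theorem \ref{thm_constant}). It equals one only for $p=2$.
\item Access to the data does not remove this loss. On suitable families of drifts in Model (\ref{model}), independent of $N$, the minimax risk of the estimators satisfying (\ref{dissip}) is asymptotically almost $\cc_p$ times the unrestricted one (Theorem \ref{thm_drift}).
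\end{itemize}

Most earlier work on monotone corrections concerns scalar functions. Smoothed rearrangement is due to Dette et al. \cite{DNP06}. For limit laws of rearranged estimators, see Anevski and Foug\`eres \cite{AF19} and Dette et al. \cite{DKV26}. Scalar functions of several variables that are monotone in each coordinate are treated in Chernozhukov et al. \cite{CFVG09}, Westling et al. \cite{WVC20} and Chen et al. \cite{CCFKL21}. For that shape, on a rectangle of any dimension, there is a correction that fixes the monotone functions and contracts every $\LL^p$-distance \cite[Theorem 3]{CCFKL21}. For dissipative fields, orthogonal projection does the same in $\LL^2$. We know of no earlier lower bound for corrections of vector fields. A gap between constrained and unconstrained procedures is known in another $\LL^1$ problem, agnostic density estimation (Bousquet et al. \cite{BKM19}).

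All our examples come from one observation. When $d\ge2$, the dissipativity condition can be saturated along \emph{curved} lines. A violation along such a line can then be repaired by a transverse displacement at any of its points, much as a compressed arch may buckle anywhere. A correction has to choose the place, and this costs the factor $\cc_p$. By connecting many such lines, we force the correction to solve a problem on a series-parallel network, and we show that this problem has no Lipschitz solution with a constant independent of the network.

Section \ref{sec_universal} states the results on corrections, Section \ref{sec_drift} returns to Model (\ref{model}), and Section \ref{sec_proofs} contains the proofs.
\\
\\
{\bf Notations and basic definitions:}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $(e_1,\dots,e_d)$ is the canonical basis, and $D\subset\R^d$ is a compact convex set with nonempty interior. For $p\in[1,\infty)$, $\LL^p=\LL^p(D;\R^d)$ and $\|v\|_p^p=\int_D|v(x)|^pdx$.
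\item $\mathcal D_\m$ is the set of fields satisfying Assumption \ref{ass}. For $\m\ge0$, $\mathcal M_\m$ is the set of fields in $\LL^1$ satisfying (\ref{dissip}) for almost every $(x,y)\in D^2$. Thus $\mathcal M_0$ is the set of all dissipative fields on $D$, with no strictness or regularity required.
\item $\cc_p$ is the smallest constant such that $\E|\xi-\E\xi|^p\le\cc_p^p\,\E|\xi|^p$ for every real random variable $\xi$ with a finite $p$-th moment. One has $\cc_1=2$ and, for $p>1$,
\[
\cc_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{\frac1p}
\big(t^{\frac1{p-1}}+(1-t)^{\frac1{p-1}}\big)^{1-\frac1p}
\]
(Franchetti \cite{F90}; see also Shargorodsky and Sharia \cite[Section 1]{SS20}). So $\cc_2=1$, and $1<\cc_p\le2$ for $p\ne2$.
\end{itemize}

\section{Non-asymptotic lower bounds for universal dissipative estimators}\label{sec_universal}
In this section, $D$, $\m>0$ and $p\in[1,\infty)$ are arbitrary. Our main result rules out stable corrections in $\LL^1$.

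\begin{theorem}\label{thm_unstable}
Let $d\ge2$ and $L>0$. There exist $\lambda>0$ and a compact subset $\mathcal G$ of a finite-dimensional affine space of $C^1$ fields with bounded Jacobian, all equal outside $D$, such that no map $\Phi:\mathcal G\to\mathcal M_0$ satisfies both
\begin{align}
\|\Phi(g)-\Phi(g')\|_1&\le L\|g-g'\|_1,&&\forall g,g'\in\mathcal G,\label{H1}\\
\|\Phi(b)-b\|_1&\le\lambda,&&\forall b\in\mathcal G\cap\mathcal D_\m.\label{H2}
\end{align}
Consequently, no sequence of maps $\Phi_j:\LL^1\to\mathcal M_0$ with a common Lipschitz constant satisfies $\|\Phi_j(b)-b\|_1\to0$ for every $b\in\mathcal D_\m$. In particular, $\mathcal M_0$ is not a Lipschitz retract of $\LL^1$.
\end{theorem}

\begin{remark}
Three points clarify the scope of Theorem \ref{thm_unstable}.
\begin{enumerate}
\item The fields of $\mathcal G$ agree outside $D$. So it does not help to measure the input on a larger domain, or to let $\Phi$ use values of the target outside $D$, as is done in \cite{M26}.
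\item In our construction, the ratio $\|\nabla b\|_\infty/\m$ grows with $L$. The constant in (\ref{stab}) does not depend on this ratio. We make no claim about $\mathcal M_0$-valued corrections designed for a prescribed upper bound on it.
\item The analogous statement is false in $\LL^2$. We do not know whether it holds for $p\notin\{1,2\}$.
\end{enumerate}
\end{remark}
\noindent
A correction can transfer a risk bound without being stable. The next proposition records what rearrangement and nearest-point approximation achieve. It is elementary, and we claim no novelty for it.

\begin{proposition}\label{prop_upper}
Let $\cc=1$ if $d=1$, and $\cc=\cc_p$ if $d\ge2$. For every $\lambda>0$, there is a countably-valued Borel map $\Phi:\LL^p\to\mathcal D_\m$ such that
\[
\|\Phi(g)-b\|_p\le\lambda+\cc\|g-b\|_p,\quad\forall g\in\LL^p,\ \forall b\in\mathcal D_\m.
\]
\end{proposition}
\noindent
For $d\ge2$, the proof uses nothing about $\mathcal D_\m$ except its convexity. Nevertheless, the constant cannot be lowered.

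\begin{theorem}\label{thm_constant}
Let $d\ge2$ and $0<\cc<\cc_p$. There exist $n\in\mathbb N^*$ and $\Lambda,\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0]$, there are $\Lambda$-Lipschitz fields $b_1,\dots,b_n\in\mathcal D_\m$, all equal outside $D$, and a field $\widehat b\in\LL^p$ such that
\[
\max_{i\le n}\|\widehat b-b_i\|_p\le\delta
\quad\text{and}\quad
\inf_{b\in\mathcal M_0}\frac1n\sum_{i=1}^n\|b-b_i\|_p\ge\cc\delta.
\]
\end{theorem}

\begin{remark}
Take $\widehat b$ as a deterministic preliminary estimator. Any $\mathcal M_0$-valued correction of it, even a randomized one, has risk at least $\cc\delta$ at one of the $b_i$. There are finitely many targets. So, for $d\ge2$, a bound
\[
\limsup_{j\to\infty}\E\|\Phi_j(\widehat b)-b\|_p\le\cc'\,\E\|\widehat b-b\|_p
\]
valid for all $b\in\mathcal D_\m$ and all estimators $\widehat b$, with $\mathcal M_0$-valued $\Phi_j$, is achievable if and only if $\cc'\ge\cc_p$. For $p=1$, the factor $2$ given by the triangle inequality is thus optimal.
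\end{remark}

\section{Consequences for the estimation of $a$ in Model (\ref{model})}\label{sec_drift}
For $p\in[1,\infty)$ and $\Theta\subset\mathcal D_\m$, set
\[
\mathcal R_N(\Theta)=\inf_{\widehat a}\sup_{a\in\Theta}\E_a\|\widehat a-a\|_p,
\]
where $\widehat a$ ranges over the $\LL^p$-valued measurable functions of $X^1,\dots,X^N$. Let $\mathcal R_N^\downarrow(\Theta)$ be the same infimum restricted to $\mathcal M_\m$-valued estimators. These need not be corrections of anything. Proposition \ref{prop_upper} gives, for all $N$ and $\Theta$,
\begin{equation}\label{ratio}
\mathcal R_N^\downarrow(\Theta)=\mathcal R_N(\Theta)\ \text{ if }d=1,
\qquad
\mathcal R_N^\downarrow(\Theta)\le\cc_p\mathcal R_N(\Theta)\ \text{ if }d\ge2.
\end{equation}

\begin{theorem}\label{thm_drift}
Let $d\ge2$, $0<\cc<\cc_p$ and $\delta>0$. There is a set $\Theta\subset\mathcal D_\m$, independent of $N$ and made of finitely many segments with a common endpoint, such that $\|\nabla a+\m I_d\|_\infty\le\delta$ for every $a\in\Theta$,
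\[
\mathcal R_N(\Theta)\asymp N^{-\frac12}
\quad\text{and}\quad
\liminf_{N\to\infty}\frac{\mathcal R_N^\downarrow(\Theta)}{\mathcal R_N(\Theta)}\ge\cc.
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm_drift} should be read as follows.
\begin{enumerate}
\item For $p=1$, imposing a true shape constraint on the estimator can nearly double the minimax risk. This happens in a parametric model whose drifts have nearly the Jacobian of an Ornstein-Uhlenbeck drift. By (\ref{ratio}), it never happens for $d=1$.
\item Here the estimator must satisfy (\ref{dissip}) with the constant $\m$ of the model, whereas Theorems \ref{thm_unstable} and \ref{thm_constant} only require values in $\mathcal M_0$. The set $\Theta$ is built for the purpose. We do not compute the ratio for H\"older balls.
\end{enumerate}
\end{remark}

\section{Proofs}\label{sec_proofs}
It is convenient to change signs. A field $u$ is called \emph{monotone} when $-u\in\mathcal M_0$. For a $C^1$ field, put $q_u(\xi)=\langle\nabla u(x)\xi,\xi\rangle$, the point $x$ being implicit. If $\nabla u$ is bounded, then $-u\in\mathcal D_\m$ if and only if $q_u(\xi)\ge\m|\xi|^2$ for all $x$ and $\xi$.

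\subsection{Monotone fields saturated along curves}
Let $d\ge2$ and write $x=(s,z,x')\in\R\times\R\times\R^{d-2}$. For $d=2$, everything involving $x'$ is to be omitted. We write $v^{(2)}=\langle v,e_2\rangle$.

Given $\varphi\in C^1(\R)$ with $\varphi'$ bounded and Lipschitz, put $\zeta=z+\varphi(s)$. The change of variables $x\mapsto(s,\zeta,x')$ preserves Lebesgue measure. For $\xi\in\R^d$, put
\[
\alpha=\xi_1,\qquad\beta=\langle\nabla\zeta,\xi\rangle=\varphi'(s)\xi_1+\xi_2,\qquad\gamma=(\xi_3,\dots,\xi_d).
\]
The field
\begin{equation}\label{background}
u^\varphi(x)=\left(\int_0^s\varphi'(t)^2dt,\ z+2\varphi(s),\ x'\right)
\quad\text{satisfies}\quad
q_{u^\varphi}(\xi)=\beta^2+|\gamma|^2.
\end{equation}
It is $C^1$ and monotone, with bounded Jacobian. We shall perturb it by fields $v=F_1e_1+F_2\nabla\zeta$. Here $F_1,F_2$ are smooth compactly supported functions of $(s,\zeta,x')$, and $\varphi$ is smooth near the support of $F_2$. With derivatives taken in the variables $(s,\zeta,x')$, the chain rule gives
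\begin{equation}\label{form}
\begin{split}
q_v(\xi)={}&\alpha^2(\partial_sF_1+\varphi''F_2)+\alpha\beta(\partial_\zeta F_1+\partial_sF_2)\\
&+\beta^2\partial_\zeta F_2+\langle\gamma,\alpha\nabla_{x'}F_1+\beta\nabla_{x'}F_2\rangle.
\end{split}
\end{equation}
The next lemma is the only consequence of monotonicity that the lower bounds need. It is a continuous analogue of testing an expansive motion against a stress, as in Connelly et al. \cite{CDR03}.

\begin{lemma}\label{lem_tube}
Let $M,R>0$, and let $\psi\in C^1(\R)$ be such that $\psi'$ is Lipschitz, $|\psi'|\le1$, and $\psi''=0$ outside $[0,M]$. Let $\Sigma\subset\R^{d-1}$ be compact, and assume that the tube
\[
\mathcal T=\{x:-R\le s\le M+R,\ (z+\psi(s),x')\in\Sigma\}
\]
lies in the interior of $D$. If $\overline u$ is a monotone $C^1$ field and $\overline u+v$ is monotone, then
\[
\int_{\mathcal T}\psi''v^{(2)}\ge-\frac2R\int_{\mathcal T}|v|-\int_{\mathcal T}q_{\overline u}(\xi_\psi),
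\quad\text{where}\quad\xi_\psi=(1,-\psi'(s),0).
\]
\end{lemma}

\begin{proof}
Suppose first that $v$ is $C^1$. Along each curve $s\mapsto(s,c-\psi(s),x')$ with $(c,x')\in\Sigma$, for almost every $s$,
\[
\frac d{ds}\langle v,\xi_\psi\rangle+\psi''v^{(2)}=q_v(\xi_\psi)\ge-q_{\overline u}(\xi_\psi).
\]
Multiply by the continuous function that equals $1$ on $[0,M]$, vanishes at $-R$ and $M+R$, and is affine in between. Integrate by parts in $s$, then integrate over $\Sigma$. Since $|\xi_\psi|\le2$ and $q_{\overline u}\ge0$, the inequality follows.

In general, convolve $\overline u$ and $v$ with a nonnegative mollifier. This preserves monotonicity near $\mathcal T$. The mollified fields converge on $\mathcal T$, in $C^1$ and in $\LL^1$ respectively, so the inequality passes to the limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm_unstable}}
We reduce the theorem to a finite-dimensional statement. Let $k\in\mathbb N^*$, $M=2^k$ and $\mathbb G=\{1,\dots,M\}^2$. The cell $(i,j)$ lies in row $i$ and column $j$, and $\R^{\mathbb G}$ carries the norm $|y|_1=\sum_{i,j}|y_{ij}|$.

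A dyadic square $\mathsf Q\subset\mathbb G$ of side at least $2$ has an upper and a lower \emph{half}. Each half $\mathsf R$ consists of a left and a right dyadic square. Let $h_{\mathsf Q}$ equal $1$ on the upper half of $\mathsf Q$ and $-1$ on the lower one. Let $h_{\mathsf R}$ equal $1$ on the left square of $\mathsf R$ and $-1$ on the right one. Both functions vanish elsewhere.

\emph{Paths} are defined recursively. The only path through a cell is that cell. A path through $\mathsf Q$ is obtained by choosing one half of $\mathsf Q$, and joining a path through its left square to a path through its right square. A path through $\mathbb G$ thus has one cell $(i_j,j)$ in each column. Put
\[
\mathcal C=\Big\{y\in\R^{\mathbb G}:\sum_{j=1}^My_{i_jj}\ge0\text{ for every path through }\mathbb G\Big\}
\quad\text{and}\quad
\mathcal H=\mathrm{span}\{h_{\mathsf R}\}.
\]
Every path has as many cells in the left square of $\mathsf R$ as in the right one. Hence $\mathcal C+\mathcal H=\mathcal C$.

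For $1\le j<M$, a \emph{$j$-block} is a dyadic interval of rows whose length is the largest power of $2$ dividing $j$. We need two facts.
\begin{itemize}
\item[(P1)] Along a path, $i_j$ and $i_{j+1}$ lie in the same $j$-block. Indeed, these two cells are joined inside a half whose left square ends at column $j$, and the rows of that half form a $j$-block.
\item[(P2)] If $y\in\mathcal H$, its row sums vanish, and $i\mapsto\sum_{j'\le j}y_{ij'}$ is constant on each $j$-block. Indeed, let $y=h_{\mathsf R}$, with $\mathsf R$ of height $2^l$. The partial sum vanishes if $2^{l+1}$ divides $j$. Otherwise $j$-blocks have length at most $2^l$, and the partial sum depends on $i$ only through whether $i$ is a row of $\mathsf R$.
\end{itemize}

\begin{lemma}\label{lem_network}
For every $L_1>0$, there is $k$ such that no $L_1$-Lipschitz map $\Psi:\R^{\mathbb G}\to\mathcal C$ fixes every point of $\mathcal H$.
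\end{lemma}
\noindent
Lemma \ref{lem_network} is proved in Section \ref{sec_network}.

Suppose that the first assertion of the theorem fails for some $L$, so that a map $\Phi$ exists for every $\mathcal G$ and every $\lambda$. Conjugating by a map $g\mapsto c\,g(x_*+t\,\cdot)$, with $c,t>0$, does not change $L$. So the assertion also fails, with the same $L$, for every $\m>0$ and every homothetic copy of $D$. We may therefore choose $\m$ freely, and assume that the interior of $D$ contains any given compact set.

Fix $\chi\in C_c^\infty(\R^{d-2};[0,1])$ equal to $1$ on $[0,1]^{d-2}$ (if $d=2$, then $\chi=\int\chi=1$). Fix a smooth $1$-periodic function $\omega\ge0$, vanishing on $\mathbb Z+[-\frac14,\frac14]$, with $\int_0^1\omega^2=1$. Fix a smooth function $\pi\ge0$, supported in $[-\frac34,\frac34]$, with $\sum_{i\in\mathbb Z}\pi(\cdot-i)=1$. Then $\pi=1$ on $[-\frac14,\frac14]$. Let $k$ be given by Lemma \ref{lem_network} for
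\[
L_1=12L\|\omega\|_\infty\int\chi.
\]
We shall construct a map that contradicts the lemma. Below, $n$ is a large integer, and $C$ denotes constants that do not depend on $n$.
\\
\\
{\bf Step 1: embedding of $\R^{\mathbb G}$.} Put
\[
\kappa=\frac1{4M},\qquad w=n^{-6},\qquad\epsilon=n^{-11},\qquad\mu=n^{-12}.
\]
Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''=(\kappa\omega+n^{-2})\one_{[0,M]}$. For large $n$, $|\varphi'|\le\frac12$. We use the rescaled variable $r=\zeta/w$. For $y\in\R^{\mathbb G}$, define the smooth functions
\begin{align*}
Y(s,r)&=\omega(s)\sum_{i,j}y_{ij}\one_{[j-1,j]}(s)\pi(r-i),\\
P(s,r)&=-\kappa\,\pi((s-M)_+)\int_0^s\omega(t)Y(t,r)dt,
\end{align*}
and the field $Vy=\chi(x')(Pe_1+Y\nabla\zeta)$. The map $V$ is linear. We have $\iint|Y|\le|y|_1$, $\iint|P|\le\kappa(M+1)|y|_1\le|y|_1$ and $|\nabla\zeta|\le2$. Therefore
\begin{equation}\label{normV}
\|Vy\|_1\le3w|y|_1\int\chi.
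\end{equation}
In the other direction, for a field $v$, put
\[
(\Pi v)_{ij}=\frac4w\int_{B_{ij}}\omega(s)v^{(2)}(x)dx,
\]
where $B_{ij}=\{j-1\le s\le j,\ |r-i|\le\frac18,\ x'\in[0,1]^{d-2}\}$. On $B_{ij}$, $(Vy)^{(2)}=y_{ij}\omega(s)$. Hence
\begin{equation}\label{normPi}
\Pi Vy=y\quad\text{and}\quad|\Pi v|_1\le\frac{4\|\omega\|_\infty}w\|v\|_1.
\end{equation}
{\bf Step 2: corridors and walls.} Let $\mathcal O$ be the open subset of the $(s,r)$-plane formed by
\begin{itemize}
\item the strips $\{|r-i|<\frac14\}$, for $i\in\mathbb Z$, and
\item the rectangles $(j-\frac14,j+\frac14)\times(i,i+1)$, for $1\le j<M$ and $i,i+1$ in the same $j$-block.
\end{itemize}
Let $\mathcal W=([\frac14,M-\frac14]\times[0,M+1])\setminus\mathcal O$, which is compact. Then
\begin{equation}\label{walls}
y\in\mathcal H\quad\Longrightarrow\quad
\partial_sP=-\kappa\omega Y\text{ everywhere, and }\partial_rP=0\text{ outside }\mathcal W.
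\end{equation}
Indeed, the row sums of $y$ vanish, so $P$ is supported in $[\frac14,M-\frac14]\times[0,M+1]$ and the cutoff in its definition plays no role. On the strips, all the $\pi(r-i)$ are constant. Finally, for $1\le j<M$ and $|s-j|\le\frac14$,
\[
P(s,r)=-\kappa\sum_i\pi(r-i)\sum_{j'\le j}y_{ij'},
\]
and this is constant on each of the rectangles by (P2).

For each path, choose a smooth function $\Gamma:\R\to\R$ that equals $i_j$ on $[j-\frac78,j-\frac18]$, is monotone between consecutive such intervals, and is constant on $(-\infty,\frac18]$ and on $[M-\frac18,\infty)$. By (P1), the closed set $\{|r-\Gamma(s)|\le\frac18\}$ lies in $\mathcal O$. There are finitely many paths. So we can choose $\Upsilon\in C_c^\infty((0,M)\times\R;[0,1])$ that equals $1$ on $\mathcal W$ and vanishes near all these sets. Neither $\Upsilon$ nor the functions $\Gamma$ depend on $n$. Put
\[
\overline u=u^\varphi+2\mu\,\id+n^{-7}\chi(x')\Upsilon(s,r)\nabla\zeta
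\quad\text{and}\quad
u_y=\overline u+\epsilon Vy.
\]
These fields are $C^1$, with bounded Jacobian.
\\
\\
{\bf Step 3: the elements of $\mathcal H$ give admissible targets.} Fix $y\in\mathcal H$. We claim that, for $n$ large enough,
\begin{equation}\label{admissible}
q_{u_y}(\xi)\ge\mu|\xi|^2\quad\text{for all $x$ and $\xi$.}
\end{equation}
Apply (\ref{form}) with $F_1=\epsilon\chi P$ and $F_2=\chi(\epsilon Y+n^{-7}\Upsilon)$. By (\ref{walls}),
\[
\partial_sF_1+\varphi''F_2=\chi(\epsilon n^{-2}Y+n^{-7}\varphi''\Upsilon)\ge n^{-9}\chi\one_{\mathcal W}-Cn^{-13}
\]
and $|\partial_\zeta F_1|\le Cn^{-5}\chi\one_{\mathcal W}$. Moreover, $|\partial_\zeta F_2|\le Cn^{-1}$, while $\partial_sF_2$, $\nabla_{x'}F_1$ and $\nabla_{x'}F_2$ are bounded by $Cn^{-7}$. By Young's inequality, the three mixed terms of (\ref{form}) have total absolute value at most
\[
\tfrac12(\beta^2+|\gamma|^2)+C(n^{-10}\chi\one_{\mathcal W}+n^{-14})\alpha^2
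\]
for large $n$. Together with (\ref{background}), this gives
\[
q_{u_y}(\xi)\ge2\mu|\xi|^2+(\tfrac12-Cn^{-1})(\beta^2+|\gamma|^2)+\big((n^{-9}-Cn^{-10})\chi\one_{\mathcal W}-Cn^{-13}\big)\alpha^2.
\]
Since $\mu=n^{-12}$ and $|\alpha|\le|\xi|$, (\ref{admissible}) follows. In particular it holds for $\overline u$, which corresponds to $y=0$.
\\
\\
{\bf Step 4: the limit map.} Take $\m=\mu$, $\lambda=\epsilon w/n$ and $\mathcal G=\{-u_y:|y|_1\le n\}$. Take $D$ so large that its interior contains the supports of the fields $Vy$ and the tubes of Step 5. Let $\Phi$ satisfy (\ref{H1}) and (\ref{H2}). For $|y|_1\le n$, put
\[
v_y=-\Phi(-u_y)-\overline u\quad\text{and}\quad\Psi_n(y)=\epsilon^{-1}\Pi v_y.
\]
By (\ref{H1}), (\ref{normV}) and (\ref{normPi}), $\Psi_n$ is $L_1$-Lipschitz. For fixed $y\in\mathcal H$ and large $n$, (\ref{admissible}) and (\ref{H2}) give $\|v_y-\epsilon Vy\|_1\le\lambda$, and so $|\Psi_n(y)-y|_1\le4\|\omega\|_\infty/n$. By the Arzel\`a-Ascoli theorem, a subsequence of $(\Psi_n)$ converges locally uniformly to an $L_1$-Lipschitz map $\Psi$ on $\R^{\mathbb G}$, which fixes every point of $\mathcal H$.
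\\
\\
{\bf Step 5: $\Psi$ takes its values in $\mathcal C$.} Fix $y\in\R^{\mathbb G}$ and a path, with its function $\Gamma$. The field $\overline u+v_y$ is monotone, and
\[
\|v_y\|_1\le\|v_y-v_0\|_1+\|v_0\|_1\le L\epsilon\|Vy\|_1+\lambda\le C\epsilon w.
\]
Apply Lemma \ref{lem_tube} with $\psi=\varphi-w\Gamma$, $R=\sqrt n$ and $\Sigma=[-\frac w8,\frac w8]\times[0,1]^{d-2}$. The tube $\mathcal T$ lies in $\{|r-\Gamma(s)|\le\frac18\}$ and has volume at most $Cw\sqrt n$. The function $\Upsilon$ vanishes near it. For $\xi=\xi_\psi$, we have $\beta=w\Gamma'$ and $\gamma=0$. So, on $\mathcal T$,
\[
q_{\overline u}(\xi_\psi)=w^2\Gamma'^2+2\mu|\xi_\psi|^2\le Cw^2.
\]
Next, $|\psi''-\kappa\omega\one_{[0,M]}|\le Cn^{-2}$. Over the set where $\omega\one_{[0,M]}\neq0$, the tube coincides with the union of the $B_{i_jj}$. The lemma therefore yields
\[
\frac{\kappa\epsilon w}4\sum_{j=1}^M\Psi_n(y)_{i_jj}
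=\int_{\mathcal T}\kappa\omega\one_{[0,M]}v_y^{(2)}
\ge-C(n^{-2}+n^{-\frac12})\epsilon w-Cw^3\sqrt n.
\]
Since $w^2=\epsilon/n$, the path sum of $\Psi_n(y)$ is at least $-Cn^{-1/2}$. Thus $\Psi(y)\in\mathcal C$. This contradicts Lemma \ref{lem_network} and proves the first assertion.

For the second one, maps with a common Lipschitz constant that converge pointwise on the totally bounded set $\mathcal G\cap\mathcal D_\m$ converge uniformly on it. So $\Phi_j$ would satisfy (\ref{H1}) and (\ref{H2}) for large $j$. The third assertion is the case of a constant sequence.\qed

\subsubsection{Proof of Lemma \ref{lem_network}}\label{sec_network}
The space $\mathcal H$ is spanned by every other level of a Haar system. Such spaces are known to be badly complemented in $\ell^1$ (see Dilworth et al. \cite{DKO20} on diamond graphs), and the averaging below goes back to Lindenstrauss \cite{L64}. These facts alone are not enough here, because $\Psi$ may use the whole cone $\mathcal C$, which has nonempty interior. We test $\Psi$ on a random input, against a random path adapted to that input.

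Suppose that $\Psi$ exists. Put $f=\Psi-\id$ and $L_2=L_1+1$. Then $f$ is $L_2$-Lipschitz and vanishes on $\mathcal H$, so that $|f(y+h)|_1\le L_2|y|_1$ for every $h\in\mathcal H$. Let $f_t(y)$ be the average of $f(y+h)$ over $h$ in the ball $B_t$ of radius $t$ of $\mathcal H$. Since $\mathcal C$ is closed, convex and invariant under $\mathcal H$, we have $y+f_t(y)\in\mathcal C$. For $h\in\mathcal H$,
\[
|f_t(y+h)-f_t(y)|_1\le L_2|y|_1\frac{\mathrm{vol}(B_t\,\triangle\,(B_t+h))}{\mathrm{vol}(B_t)}\xrightarrow[t\to\infty]{}0.
\]
Take a locally uniform limit of $f_t$ along a subsequence, and convolve it with a symmetric nonnegative mollifier of small support. We obtain a smooth $L_2$-Lipschitz map, still denoted by $f$, such that
\begin{equation}\label{reduced}
y+f(y)\in\mathcal C,\qquad f(y+h)=f(y)\quad(h\in\mathcal H),\qquad|f(0)|_1\le1.
\end{equation}

Put $\vartheta=6(L_2+1)$ and $H=2e^{\vartheta^2/3}$, and assume $k\ge\vartheta^2$. Let $Z=\sum_{\mathsf Q}U_{\mathsf Q}h_{\mathsf Q}$, where the $U_{\mathsf Q}$ are independent and uniform on $[-1,1]$. For a cell $e$, let $\mathbb G=\mathsf Q_1\supset\dots\supset\mathsf Q_{k+1}=\{e\}$ be the dyadic squares containing $e$. The variables $U_l=U_{\mathsf Q_l}h_{\mathsf Q_l}(e)$, $1\le l\le k$, are independent and uniform on $[-1,1]$, and $Z_e=\sum_lU_l$. Define $\phi_l=\phi_l(e)$ by
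\[
\phi_0=1,\qquad H_l=\phi_{l-1}\one_{\phi_{l-1}\le H},\qquad\phi_l=\phi_{l-1}-\frac\vartheta{\sqrt k}H_lU_l.
\]
This is a nonnegative martingale.

As a function of $e$, $\phi_{l-1}$ is constant on $\mathsf Q_l$, while $U_l$ takes opposite values on the two halves of $\mathsf Q_l$. Given the $U_{\mathsf Q}$, we can therefore draw a path by choosing, independently in each square $\mathsf Q_l$, the half containing $e$ with probability
\[
\frac12\Big(1-\frac\vartheta{\sqrt k}U_l\one_{\phi_{l-1}\le H}\Big).
\]
This path visits $e$ with probability $2^{-k}\phi_k(e)$. So, by (\ref{reduced}),
\begin{equation}\label{three}
0\le\sum_e\E[\phi_k(e)Z_e]+\sum_e\E[f_e(Z)]+\sum_e\E[(\phi_k(e)-1)f_e(Z)].
\end{equation}
{\bf First sum.} We have $\E\phi_l=1$ and $\E\phi_l^2\le(1+\vartheta^2/(3k))^k\le H/2$. Hence $\E H_l\ge1-\E\phi_{l-1}^2/H\ge\frac12$, and
\[
\E[\phi_k(e)Z_e]=-\frac\vartheta{3\sqrt k}\sum_{l=1}^k\E H_l\le-(L_2+1)\sqrt k.
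\]
{\bf Second sum.} It is at most $1+L_2\E|Z|_1\le M^2(1+L_2\sqrt k)$.
\\
\\
{\bf Third sum.} If $U$ is uniform on $[-1,1]$ and $F$ is smooth, then $\E[UF(U)]=\E[\frac{1-U^2}2F'(U)]$. Since $H_l$ does not depend on $U_l$,
\[
\E[H_lU_lf_e(Z)]=\E\Big[H_l\frac{1-U_l^2}2\big\langle\nabla f_e(Z),h_{\mathsf Q_l}(e)h_{\mathsf Q_l}\big\rangle\Big].
\]
Let $\mathsf R_l$ be the half of $\mathsf Q_l$ containing $e$. By (\ref{reduced}), $\nabla f_e$ is orthogonal to $\mathcal H$. So $h_{\mathsf Q_l}(e)h_{\mathsf Q_l}$ can be replaced by
\[
h_{\mathsf Q_l}(e)h_{\mathsf Q_l}-h_{\mathsf R_l}(e)h_{\mathsf R_l}.
\]
This function is bounded by $2$ and supported in $\mathsf Q_l\setminus\mathsf Q_{l+1}$. These supports are \emph{disjoint} for distinct $l$. Summing over $l$, we get
\[
|\E[(\phi_k(e)-1)f_e(Z)]|\le\frac{\vartheta H}{\sqrt k}\,\E\sum_{e'}|\partial_{e'}f_e(Z)|.
\]
For each $e'$, the Lipschitz bound gives $\sum_e|\partial_{e'}f_e|\le L_2$. So the third sum is at most $M^2\vartheta HL_2/\sqrt k$.

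Dividing (\ref{three}) by $M^2$, we obtain $\sqrt k\le1+\vartheta HL_2/\sqrt k$. This is false for large $k$.\qed

\subsection{Proof of Proposition \ref{prop_upper}}
It suffices to find, for each $g\in\LL^p$, a field $b_g\in\mathcal D_\m$ such that
\[
\|b_g-b\|_p\le\frac\lambda2+\cc\|g-b\|_p,\quad\forall b\in\mathcal D_\m.
\]
Indeed, take a dense sequence $(g_j)$ in $\LL^p$ and put $\Phi(g)=b_{g_j}$, where $j$ is the first index with $\|g-g_j\|_p<\lambda/4$. Let $\mathcal K$ be the closure of $\mathcal D_\m$ in $\LL^p$, which is convex.

If $d=1$, let $g^*$ be the nonincreasing rearrangement of $g+\m\,\id$. Truncation and mollification show that $g^*-\m\,\id\in\mathcal K$. Rearrangement contracts $\LL^p$-distances and fixes $b+\m\,\id$ (see \cite{CFVG09,CCFKL21}). So any $b_g$ within $\lambda/2$ of $g^*-\m\,\id$ works.

If $d\ge2$ and $p=1$, choose $b_g$ with $\|g-b_g\|_1\le\mathrm{dist}(g,\mathcal K)+\lambda/2$ and use the triangle inequality.

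If $d\ge2$ and $p>1$, let $u$ be the point of $\mathcal K$ nearest to $g$. We show that $\|u-b\|_p\le\cc_p\|g-b\|_p$ for $b\in\mathcal K$. Up to a constant factor, $v\mapsto((x,\xi)\mapsto\langle v(x),\xi\rangle)$ is a linear isometry into the scalar $\LL^p$-space of $D\times\mathbb S^{d-1}$. So we may treat all functions as scalar. Put $f=g-u$ and $h=g-b$. The case $f=0$ is trivial, and otherwise we normalize so that $\|f\|_p=1$. The optimality of $u$ gives
\[
t:=\int|f|^{p-1}\mathrm{sign}(f)\,h\ge1.
\]
Under the probability density $|f|^p$, the variable $h/f$ has mean $t$. The definition of $\cc_p$ on $\{f\ne0\}$, and $\cc_p\ge1$ on $\{f=0\}$, give $\|h-tf\|_p\le\cc_p\|h\|_p$. Finally, $u-b=h-f$ is a convex combination of $h$ and $h-tf$.\qed

\subsection{Proof of Theorem \ref{thm_constant}}
The following lemma, proved in Section \ref{sec_family}, serves for both Theorem \ref{thm_constant} and Theorem \ref{thm_drift}.

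\begin{lemma}\label{lem_family}
Let $d\ge2$ and $0<\rho<\frac1{100}$. There exist a $C^1$ field $u^0$ with bounded Jacobian, a bounded field $g$ vanishing outside $D$, and $n_0\in\mathbb N^*$ with the following property. For every finite measure $\nu$ on $\R^d$ equivalent to Lebesgue measure, there are $\tau>0$ and smooth fields $v_1,v_2,\dots$, supported in $D$, such that:
\begin{enumerate}
\item For each $i$ and all small enough $\theta\ge0$, $q_{u^0+\theta v_i}\ge0$ on $\R^d$.
\item $\|g\|_p\le1$, and $\|g-v_i\|_p\le1+\rho$ for every $i$.
\item For every $\theta>0$ and every monotone $u$, fewer than $n_0$ indices $i$ satisfy
\[
\|u-u^0-\theta v_i\|_p\le(\cc_p-3\rho)\theta.
\]
\item $|\int\langle v_i,v_j\rangle d\nu-\tau^2\one_{i=j}|\le\rho\tau^2$ for all $i,j$.
\end{enumerate}
\end{lemma}
\noindent
Choose $\rho$, and then $n$, such that $(1-n_0/n)(\cc_p-3\rho)>(1+\rho)\cc$. Take any $\nu$, and take $\theta>0$ such that (1) holds for all $i\le n$. For $\mu>0$, put
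\[
b_i=-\frac\m\mu(u^0+\theta v_i+\mu\,\id),\qquad
\widehat b=-\frac\m\mu(u^0+\theta g+\mu\,\id),\qquad
\delta_0=\frac\m\mu(1+\rho)\theta.
\]
By (1) and (2), $b_i\in\mathcal D_\m$ and $\|\widehat b-b_i\|_p\le\delta_0$. For $b\in\mathcal M_0$, apply (3) to $u=-\mu b/\m$. This gives
\[
\frac1n\sum_{i=1}^n\|b-b_i\|_p\ge\frac\m\mu\Big[\Big(1-\frac{n_0}n\Big)(\cc_p-3\rho)\theta-\mu\|\id\|_p\Big]\ge\cc\delta_0,
\]
once $\mu$ is fixed small enough. This proves the theorem for $\delta=\delta_0$.

For smaller $\delta$, translate so that $0\in D$, and replace each of these fields $v$ by $t\,v(\cdot/t)$, with $t\in(0,1]$. This preserves $\mathcal D_\m$ and the Lipschitz constants. The differences between the fields are now supported in $tD\subset D$. Restricting $b$ to $tD$, we get both inequalities with $\delta=t^{1+d/p}\delta_0$.\qed

\subsubsection{Proof of Lemma \ref{lem_family}}\label{sec_family}
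There are a centered random variable $Y$, bounded by some $H\ge1$, and $c\in[0,1]$ such that
\begin{equation}\label{Y}
\E|Y+c|^p=1\quad\text{and}\quad(\E|Y-t|^p)^{\frac1p}\ge\cc_p-\rho,\quad\forall t\ge0.
\end{equation}
If $\cc_p=1$, take a random sign and $c=0$. Otherwise, choose a bounded $\xi$ with $\E|\xi|^p=1$, $c=\E\xi\ge0$ and $(\E|\xi-c|^p)^{1/p}>\max\{1,\cc_p-\rho\}$, and put $Y=\xi-c$. The convex function $t\mapsto\E|Y-t|^p$ is then larger at $0$ than at $-c$, so it increases on $\R_+$.

Choose $\kappa>0$ such that $5\kappa H\le\frac\rho8\min\{1,(\E Y^2)^{1/2}\}$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''=\kappa\one_{[0,1]}$. Put
\[
u^0=u^\varphi,\qquad A=\{x:(s,\zeta,x')\in[0,1]^d\},\qquad g=-c\,\one_Ae_2.
\]
The set $A$ has volume one. Choose $R$ such that $2(2R+1)^{1-1/p}/(\kappa R)\le\rho/4$.

The lemma is invariant under homotheties of $D$: one transports all the fields, and multiplies $g$ and the $v_i$ by a common constant. So we may assume that the interior of $D$ contains the tube of Lemma \ref{lem_tube} for $\psi=\varphi$, $M=1$ and $\Sigma=[0,1]^{d-1}$. Since $q_{u^0}(\xi_\varphi)=0$, that lemma and H\"older's inequality give
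\begin{equation}\label{halfspace}
\int_Av^{(2)}\ge-\frac\rho4\|v\|_p
\quad\text{whenever $u^0+\theta v$ is monotone for some $\theta>0$.}
\end{equation}

Let $Y_1,Y_2,\dots$ be independent copies of $Y$, defined on the probability space $([0,1],ds)$. We regard them as functions on $A$, extended by zero. Put $\tau^2=\nu(A)\E Y^2$. The functions $Y_iY_j$ ($i<j$) and $Y_i^2-\E Y^2$ form a uniformly bounded orthogonal family on $A$. By Bessel's inequality and the density of square-integrable functions among integrable ones, only finitely many of them have a $\nu$-integral over $A$ larger than $\rho\tau^2/2$ in absolute value. After discarding finitely many indices,
\begin{equation}\label{gram}
\Big|\int Y_iY_jd\nu-\tau^2\one_{i=j}\Big|\le\frac{\rho\tau^2}2,\quad\forall i,j.
\end{equation}
{\bf Construction of $v_i$, and proof of (1), (2) and (4).} Take $\eta\in C_c^\infty((0,1))$ with $\int\eta=0$ and $|\eta|\le2H$, and take $\chi_0\in C_c^\infty((0,1)^{d-1};[0,1])$. Put
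\[
F_1=-\kappa\chi_0(\zeta,x')\int_0^s\eta,\qquad
F_2=\chi_0(\zeta,x')\eta(s)+\kappa\chi_1(s,\zeta,x')^2,
\]
where $\chi_1\in C_c^\infty((0,1)^d;[0,1])$ equals $1$ on the support of $F_1$. Let $v=F_1e_1+F_2\nabla\zeta$. Then $\partial_sF_1+\varphi''F_2=\kappa^2\chi_1^2$, and all the first derivatives of $F_1$ and $F_2$ are bounded by $C\chi_1$. With $\varrho^2=\beta^2+|\gamma|^2$, (\ref{background}) and (\ref{form}) give
\[
q_{u^0+\theta v}(\xi)\ge\varrho^2+\theta\big(\kappa^2\chi_1^2\alpha^2-C\chi_1|\alpha|\varrho-C\varrho^2\big)
\ge\Big(1-\theta\Big(C+\frac{C^2}{4\kappa^2}\Big)\Big)\varrho^2.
\]
This is nonnegative for small $\theta$.

Now let $\eta\to Y_i$, $\chi_0\to1$ and $\chi_1\to1$ in measure. Then $v$ converges, boundedly and in measure, to
\[
\Big(-\kappa e_1\int_0^sY_i+(Y_i+\kappa)(\kappa se_1+e_2)\Big)\one_A,
\]
which differs from $Y_ie_2$ by at most $4\kappa H\one_A$. So we can choose $v_i$ of the above form with
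\begin{equation}\label{close}
\|v_i-Y_ie_2\|_p\le\frac\rho8
\quad\text{and}\quad
\Big(\int|v_i-Y_ie_2|^2d\nu\Big)^{\frac12}\le\frac{\rho\tau}8.
\end{equation}
Property (1) has just been checked. Property (2) follows from (\ref{Y}) and (\ref{close}), and property (4) from (\ref{gram}) and (\ref{close}).
\\
\\
{\bf Proof of (3).} Suppose that $u^0+\theta v$ is monotone, and that $\|v-v_i\|_p\le\cc_p-3\rho$ for all $i$ in a set $I$ of size $n_0$. By (2), $\|v\|_p\le4$, so $\int_Av^{(2)}\ge-\rho$ by (\ref{halfspace}). Jensen's inequality and (\ref{Y}) give
\[
\int_A\E|v^{(2)}(x)-Y|^pdx\ge\E\Big|Y-\int_Av^{(2)}\Big|^p\ge(\cc_p-2\rho)^p.
\]
On the other hand, by (\ref{close}),
\[
\int_A\frac1{n_0}\sum_{i\in I}|v^{(2)}(x)-Y_i(x)|^pdx\le\Big(\cc_p-\frac52\rho\Big)^p.
\]
Let $\Delta(x)$ be the $\LL^1(\R)$-distance between the distribution function of $Y$ and the empirical distribution function of $(Y_i(x))_{i\in I}$. Then $\Delta\le2H$, and $\int_A\Delta\le Hn_0^{-1/2}$ by independence. On $[-H,H]$, the function $|t-\cdot|^p$ is $p(|t|+H)^{p-1}$-Lipschitz. Therefore
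\[
(\cc_p-2\rho)^p-\Big(\cc_p-\frac52\rho\Big)^p
\le p\int_A(|v^{(2)}|+H)^{p-1}\Delta
\le2pH(4+H)^{p-1}n_0^{-\frac1{2p}}.
\]
This is false once $n_0$ is large enough, depending only on $p$, $\rho$ and $H$.\qed

\subsection{Proof of Theorem \ref{thm_drift}}
We use the classical threshold $\sqrt{2\log n}$ for locating one signal among $n$ orthogonal ones (see Donoho et al. \cite{DJHS92}). Below it, the data do not reveal the direction $v_i$. An unrestricted estimator can then use $g$, and a dissipative one cannot.

Fix $\rho$, and take $u^0$, $g$ and $n_0$ from Lemma \ref{lem_family}. Monotone fields form a cone, so $u^0$ may be replaced by any positive multiple. We thus assume $\|\nabla u^0\|_\infty\le\delta/2$. Put
\[
a_0=-\m\,\id-u^0\quad\text{and}\quad\nu(\cdot)=\int_0^T\PP_{a_0}(X_t\in\cdot)dt.
\]
By Girsanov's theorem, $\nu$ is equivalent to Lebesgue measure. Let $\tau$ and $(v_i)$ be given by the lemma, and note that $\|v_i\|_p\le2+\rho$. For $n\ge2$ and $\theta_0>0$, put
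\[
\Theta=\{a_{i,\theta}:1\le i\le n,\ 0\le\theta\le\theta_0\}
\quad\text{with}\quad a_{i,\theta}=a_0-\theta v_i.
\]
Write $\PP_{i,\theta}$ for the law of the sample under $a_{i,\theta}$, and $\PP_0$ for its law under $a_0$. Define
\begin{align*}
G_{jj'}&=\frac1{N\tau^2}\sum_{l=1}^N\int_0^T\langle v_j,v_{j'}\rangle(X_t^l)dt,\\
Z_j&=-\frac1{N\tau^2}\sum_{l=1}^N\int_0^T\langle v_j(X_t^l),dX_t^l-a_0(X_t^l)dt\rangle.
\end{align*}
Given $n$, choose $\theta_0$ so small that every $a\in\Theta$ satisfies
\[
a\in\mathcal D_\m,\qquad\|\nabla a+\m I_d\|_\infty\le\delta,\qquad
\max_{j,j'\le n}|\E_aG_{jj'}-\one_{j=j'}|\le\frac{3\rho}2.
\]
The last condition can be met by Lemma \ref{lem_family}.(4), because the law of one path is continuous in $\theta$ in total variation (Girsanov's theorem and Pinsker's inequality). By Hoeffding's inequality, the event
\[
\Omega_0=\Big\{\max_{j,j'\le n}|G_{jj'}-\one_{j=j'}|\le2\rho\Big\}
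\]
fails with a probability that is exponentially small in $N$, uniformly on $\Theta$.

Under $\PP_{i,\theta}$, $Z_j=\theta G_{ij}+\Xi_j$, where $\Xi_j$ is the terminal value of a continuous martingale with bracket $G_{jj}/(N\tau^2)$. Put
\[
\theta_*=\sqrt{\frac{2(1+2\rho)\log n}{N\tau^2}},\qquad
\overline\Xi=\max_{j\le n}|\Xi_j|,
\]
and $\Omega_i=\Omega_0\cap\{|\Xi_i|\le\rho\theta_*,\ \overline\Xi\le(1+\rho)\theta_*\}$. The exponential martingale inequality gives $\PP_{i,\theta}(\Omega_0,\,|\Xi_j|>t\theta_*)\le2n^{-t^2}$ for $t>0$. Hence
\begin{equation}\label{tails}
\PP_{i,\theta}(\Omega_0\setminus\Omega_i)\le4n^{-\rho^2}
\quad\text{and}\quad
\E_{i,\theta}\big(\overline\Xi^2\one_{\Omega_0}\big)\le4\theta_*^2.
\end{equation}
{\bf Upper bound on $\mathcal R_N(\Theta)$.} Let $J$ be the first index maximizing $Z_j$, and let $\theta'=(1+10\rho)\theta_*$. Put $\widehat a=a_0$ outside $\Omega_0$. On $\Omega_0$, put
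\[
\widehat a=\begin{cases}
a_0-\theta'g&\text{if }Z_J\le(1+6\rho)\theta_*,\\
a_0-(Z_J/G_{JJ})v_J&\text{otherwise.}
\end{cases}
\]
Under $\PP_{i,\theta}$ and on $\Omega_0$, there are three cases.
\begin{itemize}
\item Suppose $Z_J\le(1+6\rho)\theta_*$. Then $(1-2\rho)\theta\le(1+6\rho)\theta_*+|\Xi_i|$. On $\Omega_i$ this gives $\theta\le\theta'$, and the loss is at most
\[
(\theta'-\theta)\|g\|_p+\theta\|g-v_i\|_p\le(1+\rho)\theta'.
\]
\item Suppose $Z_J>(1+6\rho)\theta_*$ and $J=i$. The loss is $|\Xi_i|\,\|v_i\|_p/G_{ii}\le3|\Xi_i|$, which is at most $\theta_*$ on $\Omega_i$.
\item Suppose $Z_J>(1+6\rho)\theta_*$ and $J\ne i$. From $Z_i\le Z_J\le2\rho\theta+\overline\Xi$, we get $(1-4\rho)\theta\le|\Xi_i|+\overline\Xi$. On $\Omega_i$ this gives $\theta\le2\theta_*$ and then $Z_J\le(1+5\rho)\theta_*$. So this case does not occur on $\Omega_i$.
\end{itemize}
The same inequalities bound the loss on the whole of $\Omega_0$ by $C_0(\theta_*+\overline\Xi)$, with $C_0$ an absolute constant. Outside $\Omega_0$, the loss is at most $3\theta_0$. By (\ref{tails}) and the Cauchy-Schwarz inequality,
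\begin{equation}\label{up}
\limsup_{N\to\infty}\frac{\mathcal R_N(\Theta)}{\theta_*}\le(1+\rho)(1+10\rho)+6C_0n^{-\rho^2/2}.
\end{equation}
{\bf Lower bound on $\mathcal R_N^\downarrow(\Theta)$.} Take $\theta=(1-8\rho)\theta_*$, which is at most $\theta_0$ for large $N$. By Girsanov's theorem, on $\Omega_i$,
\begin{align*}
\log\frac{d\PP_{i,\theta}}{d\PP_0}
&=N\tau^2\Big(\theta\Xi_i+\frac{\theta^2}2G_{ii}\Big)\\
&\le(1+2\rho)(1+4\rho)(1-8\rho)\log n\le(1-\rho)\log n.
\end{align*}
Let $\widehat a$ be an $\mathcal M_\m$-valued estimator, and let $E_i=\{\|\widehat a-a_{i,\theta}\|_p\le(\cc_p-3\rho)\theta\}$. The field $-\widehat a-\m\,\id$ is monotone, so $\sum_i\one_{E_i}<n_0$ by Lemma \ref{lem_family}.(3). Thus, uniformly in $\widehat a$,
\begin{align*}
\frac1n\sum_{i=1}^n\PP_{i,\theta}(E_i)
&\le n^{-\rho}\sum_{i=1}^n\PP_0(E_i)+\max_{i\le n}\PP_{i,\theta}(\Omega_i^c)\\
&\le n_0n^{-\rho}+4n^{-\rho^2}+o(1)
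\end{align*}
as $N\to\infty$. It follows that
\begin{equation}\label{low}
\liminf_{N\to\infty}\frac{\mathcal R_N^\downarrow(\Theta)}{\theta_*}
\ge(\cc_p-3\rho)(1-8\rho)\big(1-n_0n^{-\rho}-4n^{-\rho^2}\big).
\end{equation}
Choose $\rho$ small, and then $n$ large, so that the right-hand side of (\ref{low}) exceeds $\cc$ times that of (\ref{up}). This proves the bound on the ratio. Since $\theta_*$ is a constant multiple of $N^{-1/2}$, (\ref{ratio}), (\ref{up}) and (\ref{low}) also give $\mathcal R_N(\Theta)\asymp N^{-1/2}$.\qed

\end{document}
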